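# When Do Synchronized Elevators Drift Apart?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the start-of-day model of Feng and Redner, $k$ elevators of capacity $C$ serve one lobby, and simulations show them moving together when the arrival rate $\lambda$ is near its critical value $\lambda_c$. We ask whether this synchrony survives all the way to $\lambda_c$. For fixed $k\ge2$, a fixed boarding time per person, and a building height proportional to $C$, we determine the long-time state as $C\to\infty$ and $\lambda/\lambda_c\uparrow1$. The elevators form a single platoon if $1-\lambda/\lambda_c\gg C^{-3/2}$, and they become independent if $1-\lambda/\lambda_c\ll C^{-3/2}$. In the crossover, we find the limiting joint law of the lobby population and the relative phases, and a closed form for the order parameter.

## 1. Introduction

Once elevators begin to arrive together, do they stay together? The usual explanation of bunching is that a car close behind another collects fewer people, finishes its trip sooner, and catches up. This suggests that more demand means more synchrony. However, the mechanism needs a car that is not full, and such cars become rare as demand approaches the carrying limit.

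The pairing of vehicles has long been studied in transportation science [1]. Newell [2] found both pairing and chaos in a deterministic model of two elevators, and Nagatani [3] studied nonlinear maps for shuttles of limited capacity. For end-of-day traffic, Pöschel and Gallas [4] observed synchrony in simulations, but only over a narrow range of demand when full cars skip stops. Tanida [5] and Tarama and Tanida [6] measured order parameters and effective interactions. The closest work is that of Feng and Redner [7]. They described the clearing of the lobby by a random walk. Separately, they predicted synchrony for $(k-1)/k<\lambda/\lambda_c<1$ by a deterministic approximation, and observed it in simulations up to $0.98\lambda_c$. We know of no proof of synchrony in their model, and no analysis of its fate as $\lambda\uparrow\lambda_c$.

In this work, we show that the clearing time decides this fate. With $\varepsilon=1-\lambda/\lambda_c$, and in the limit described in the abstract, the phases $\theta_1,\theta_2$ of any two elevators satisfy

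$$
\mathbb E\cos 2\pi(\theta_1-\theta_2)=\frac{2}{1+\sqrt{1+(\varepsilon_*/\varepsilon)^2}}+o(1),
\qquad \varepsilon_*\asymp C^{-3/2}. \tag{1}
$$

In the crossover, the phases diffuse independently while the lobby is crowded, and each spell of clearings collapses them to a point. Diffusion with externally imposed resetting is well studied [8], including resetting at power-law times [9] and simultaneous resetting of many particles or oscillators [10, 11]. Here the resetting is produced by the dynamics, and our main task is to prove that it occurs.

Section 2 defines the model and states the result. In Sec. 3 we show how clearings gather the elevators, and in Sec. 4 we treat the lobby. Section 5 combines the two to prove the result. Section 6 lists some open questions.

## 2. Model

We use the rules of [7], with constant boarding time:

1. People enter the lobby as a Poisson process of rate $\lambda$. Initially the lobby is empty and all $k\ge2$ elevators wait there.
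2. An elevator that reaches the lobby takes everyone waiting, up to its capacity $C$. If nobody is waiting, it is *idle* until a passenger arrives. Idle elevators take turns.
3. Destinations are independent and uniform on $\{1,\dots,F\}$.
4. An elevator that takes $N$ people, with highest destination $F_{\max}$, returns after a time $2F_{\max}+2\tau_sN$.

As in the algorithm of [7], the load is fixed at the start of the cycle. We call this instant a *departure*.

Let $T(N)$ be the mean cycle time with $N$ passengers. Put $T=T(C)$, so that $\lambda_c=kC/T$. From now on **time is measured in units of $T$**. The *phase* $\theta_i(t)$ is one minus the time remaining until elevator $i$ is next in the lobby. The number of people waiting is $Q(t)$.

We fix $k$ and $\tau_s>0$, and take

$$
C\to\infty,\qquad F/C\to f\in(0,\infty),\qquad 0<\varepsilon\to0. \tag{2}
$$

Travel and boarding then take comparable times. Let $\sigma^2$ be the variance of the cycle time of a full elevator, and define

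$$
w=\frac{\sigma}{\varepsilon\sqrt{kC}}.
$$

We shall see that $\sigma\asymp1/C$, so that $w\asymp C^{-3/2}/\varepsilon$.

Let $(Z,A)$ be positive random variables with

$$
\mathbb E\big[e^{-sA};\,Z\in dz\big]=2e^{-z(1+\sqrt{1+2s})}\,dz, \tag{3}
$$

and let $G_1,\dots,G_k$ be standard Gaussians, independent of each other and of $(Z,A)$.

**Theorem.** *In the limit (2), observe the system at any times $t\ge e^C/\varepsilon^2$, and read phases modulo 1.*

*(a) If $w\to0$, every difference $\theta_i-\theta_j$ tends to zero in probability.*

*(b) If $w\to w_0\in(0,\infty)$, then*

$$
\big(\varepsilon Q,\ (\theta_i-\theta_1)_{i}\big)\ \Rightarrow\ \big(Z,\ (w_0\sqrt A\,(G_i-G_1))_{i}\big).
$$

*(c) If $w\to\infty$, the phases become independent and uniform.*

The bound on $t$ simply expresses that the long-time limit is taken first. For (b) and (c), the proof needs only $tC\varepsilon^2\to\infty$.

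Below, $K$ and $c$ denote positive constants that depend only on $k,f,\tau_s$ and may change from line to line. Numbered constants are fixed, and $C$ is large.

## 3. Clearings and Platoons

### 3.1 The cycle time

Let the $n$th departure occur at time $t_n$ with $N_n=C(1-d_n)$ passengers. We call $d_n$ its *vacancy*. The departure is a *clearing* if $d_n>0$, since it then leaves the lobby empty. Write its cycle time as

$$
1-a_n+\xi_n,\qquad a_n=1-T(N_n)/T.
$$

The noise $\xi_n$ is bounded and has mean zero given the past. There is a constant $\kappa>0$ such that

$$
\kappa d_n\le a_n\le(1-\kappa)d_n. \tag{4}
$$

The lower bound comes from the boarding time saved. For the upper bound, $\mathbb EF_{\max}=\sum_{j=0}^{F-1}[1-(j/F)^N]$ is concave in $N$ and $T(1)\ge F$. Hence $a_n\le(1-F/T)\,d_n\,C/(C-1)$.

Put $\delta=1/(4k)$, and call a departure *regular* if $d_n\le\delta$. Since $\Pr(F-F_{\max}\ge j)=(1-j/F)^N$, the variable $C\xi_n$ has uniformly exponential tails for regular departures. Also, every cycle lasts at most $1+K_0/C$. For a full car, $F-F_{\max}$ is asymptotically geometric with ratio $e^{-1/f}$, which gives

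$$
\sigma\sim\frac{1}{2C(f+\tau_s)\sinh(1/(2f))}. \tag{5}
$$

The first departure after an idle moment carries one person. Thus no elevator idles during a run of regular departures.

We count people in carloads. Let $q=Q/C$, and write the arrivals up to time $t$ as $kt+X(t)$. Then $X$ has drift $-k\varepsilon$ and variance $k(1-\varepsilon)/C$ per unit time. Our basic quantity is

$$
y=\sum_i\theta_i-q.
$$

Between departures, each moving phase grows at unit rate. At departure $n$, one phase falls from $1$ to $a_n-\xi_n$, and $q$ falls by $1-d_n$. Over any interval, therefore,

$$
\Delta y=-\Delta X-\sum\xi_n-\Delta U,\qquad
\Delta U=\sum(d_n-a_n)+\text{total idle time}. \tag{6}
$$

We write $y_n^-$ and $y_n$ for the values just before and just after departure $n$. At a clearing, $y_n=\sum_i\theta_i\in[-1,k]$. Since $\theta_i\ge-K_0/C$, a small value of $y_n$ means that all elevators have just left together.

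Let $M_i(t)$ be the sum of $\xi_n$ over the regular departures of elevator $i$ up to time $t$. A time window is *$\eta$-quiet* if, within it,

- $X$ varies by at most $\eta$ over any interval of length at most 2, and
- each $M_i$ varies by at most $\eta$ in total.

We always take $K_0/C\le\eta\le\eta_0$, where $\eta_0$ is a sufficiently small constant.

The first condition limits the gaps between passengers to $\eta/k$. The idle time between two departures is then at most $\eta$, and any idling is followed by a vacancy above $1/2$. Hence

$$
\Delta U\le2\sum d_n+1. \tag{7}
$$

### 3.2 The spread

A lightly loaded car may overtake others and leave an even lighter load for the next one. We first show that such cascades cannot appreciably increase the spread $y$.

**Lemma 1.** *In an $\eta$-quiet window, let $m$ be a clearing and $n>m$ a departure, with only regular departures strictly between them. Then $y_n^-\le y_m+K\eta$. Consequently,*

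$$
y_n\le y_m-\kappa d_n-\xi_n+K\eta. \tag{8}
$$

The error does not grow with $n-m$.

*Proof.* We have $t_n-t_{n-1}\le2$, so $y_n^-\le y_{n-1}+\eta$. It therefore suffices to treat the case where $n$ is also regular. We may further assume that $n$ maximizes $y^-$ among $m+1,\dots,n$. All indices below lie in $[m,n]$.

*Step 1: a level that cannot rise.* After departure $l$, each elevator leaves $j$ more times within a time $j+2\eta$. Thus $l'\le l+jk$ implies $t_{l'}\le t_l+j+2\eta$.

Put $b_l=kt_l-l$ and $L_l=b_l-q_l$, where $q_l$ is the queue just after departure $l$. Counting passengers gives $\Delta L=-\Delta X-\sum d$. Also $L_l\le b_l$, with equality at clearings.

Given $l\le l'$, choose $l''=l+jk$ in $(l'-k,l']$. Then $L_{l'}\le L_{l''}+\eta$ and $b_{l''}\le b_l+2k\eta$. Hence

$$
L_{l'}\le b_l+3k\eta\qquad(l\le l'). \tag{9}
$$

*Step 2: only the last clearing of each elevator matters.* Let $m<l<l'$, where $l,l'$ are successive clearings by the same elevator, $j$ cycles apart. Then $t_{l'}-t_l=j-a_l+\sum\xi$, with the sum over these cycles. Equivalently,

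$$
ka_l=b_l-b_{l'}+k\sum\xi+p,\qquad p=kj-(l'-l).
$$

By (9), $p\le k\delta+4k\eta<1$. Since $p$ is an integer, $p\le0$.

Now fix a clearing $l_0$. Sum the resulting inequality over the successive clearings of one elevator in $(l_0,n]$. The terms $b$ telescope, and the noise terms join into one increment of $M_i$. Applying (9) at both ends bounds that elevator's total advance:

$$
\sum a\le\frac{L_{l_0}-L_n}{k}+a_{\rm last}+7\eta.
$$

Here "last" refers to its last clearing in $(l_0,n]$. If it has none, the bound holds by (9) with $a_{\rm last}=0$.

Equation (6) reads $y_n-y_{l_0}=L_n-L_{l_0}+\sum a-\sum\xi$. When we add the $k$ bounds, the level cancels:

$$
y_n\le y_{l_0}+\sum_{\text{elevators}}d_{\rm last}+8k\eta. \tag{10}
$$

*Step 3: these last vacancies are small.* If $n\le m+k$, the lemma follows directly from (6). Otherwise, for $n-k\le l<n$, maximality gives

$$
0\le y_n^--y_l^-\le(k+1)\eta-\kappa d_l,
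$$

so $d_l\le K\eta$. Two of the departures $n-k,\dots,n$ belong to one elevator, and hence $t_n-t_{n-k}\ge1-K\eta$. At least $k-K\eta$ carloads arrive in this time, and at most $k-1$ are removed before departure $n$. Thus $d_n\le K\eta$ and $y_n\ge y_n^--K\eta$.

Let $n_1>n_2>\cdots$ be the last clearings in $(m,n]$ of the elevators that have one. Maximality gives $y_{n_j}\le y_n-\kappa d_{n_j}+K\eta$. Combining this with (10) for $l_0=n_j$, we find

$$
\kappa d_{n_j}\le\sum_{i<j}d_{n_i}+K\eta.
$$

There are at most $k$ such indices, so by induction every $d_{n_j}\le K\eta$. Now use (10) with $l_0=m$. ∎

### 3.3 Platoon formation

Evenly spaced elevators could share the vacancies equally and never gather. To exclude this balance, we say that the phases have *margin* $\nu$ if, for each $j=1,\dots,k-1$, at least $j+1$ elevators satisfy $k\theta_i\le j-\nu$.

The margin at a clearing $m$ can be estimated from the preceding departures. Suppose that $m-k+1,\dots,m$ are regular and lie inside an $\eta$-quiet window. Everyone who arrived after $t_{m-j}$ has left in $j$ cars, so $t_m-t_{m-j}\le(j+\eta)/k$ for $j<k$. This is shorter than a regular cycle, so the $k$ departures belong to distinct elevators. Just after $m$, the one that made departure $m-j$ has

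$$
k\theta\le j+kd_{m-j}+2k\eta. \tag{11}
$$

Divide the departures after a clearing $m$ into *rounds* of $k$. A round is *orderly* if its departures are regular, each elevator leaves once, and all but possibly the last are full. We need two facts about rounds. Both use only the quietness condition on the $M_i$.

First, suppose a round starts with margin $\nu\ge-1/2$. The next returns of the elevators then span at most $1+\eta-2\delta$, which is shorter than a regular cycle. As long as the departures are regular, they therefore belong to distinct elevators. For $1\le j<k$, the $(k-j)$th return occurs at a time

$$
s\ge1-(j-\nu)/k \tag{12}
$$

after the start of the round. That car is full if $k-j$ carloads have arrived by then.

Second, suppose the first $h$ rounds are orderly, with largest vacancy $d^*$. Let $\theta_i^0$ be the phases just after $m$, and define

$$
z_i(h)=\theta_i^0+\sum_{\substack{\text{departures of }i\\ \text{in rounds before }h}}a,
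\qquad g(h)=\min_i z_i(h).
$$

The function $g$ is nondecreasing and $g(1)\ge-\eta$. Elevator $i$ leaves in round $h$ within $\eta$ of the time $t_m+h-z_i(h)$. An elevator that makes a clearing in round $h'$ is last in that round, so $z_i(h')\le g(h')+2\eta$. At the end of round $h$ we have $\theta_i\le z_i(h+1)-g(h)+2\eta$, and hence

$$
\theta_i\le
\begin{cases}
\theta_i^0-g(h)+2\eta&\text{if $i$ has made no clearing in these rounds},\\
d^*+4\eta&\text{otherwise}.
\end{cases} \tag{13}
$$

**Lemma 2.** *In an $\eta$-quiet window, let a clearing $m$ leave margin $8k\eta$. Let $n$ be the first departure with $\sum_{m<l\le n}d_l>2k/\kappa$. If $m+1,\dots,n$ lie in the window and are regular, with largest vacancy $d^*$, then $y_n\le kd^*+4k\eta$.*

*Proof.* If the preceding rounds were orderly, (13) shows that the next starts with margin $5k\eta$. By the time (12), at least $ks-\eta\ge k-j$ carloads have arrived. Thus, by induction, all rounds are orderly, and the clearing $n$ ends some round $h$.

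If some elevator had made no clearing, then $g(h)\le1$. Each elevator's total advance would be at most $1+\delta+3\eta<2$, which contradicts $\sum a\ge\kappa\sum d>2k$. So the second case of (13) applies to every elevator. ∎

Call a clearing *tight* if $y\le\delta/2$.

**Lemma 3.** *In an $\eta$-quiet window, all departures after a tight clearing $m$ are regular. Every clearing $n$ in the window with $\sum_{m<l\le n}d_l\ge K\log C$ has $y_n\le K\eta$.*

*Proof.* Any clearing has $d_n\le y_n^-+k\eta$. By Lemma 1, the first irregular departure would have $d_n\le\delta/2+K\eta<\delta$, which is impossible.

A tight clearing leaves all phases below $\delta$, so it has margin $1/2$. Take $n$ as in Lemma 2. Apply (8) from $m$ to the clearing with vacancy $d^*$, and from there to $n$. This gives $\kappa d^*\le y_m-y_n+K\eta$. With Lemma 2, we obtain

$$
y_n\le\frac{k}{k+\kappa}\,y_m+K\eta.
$$

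So $n$ is tight, and we may iterate. Each step uses a vacancy of at most $2k/\kappa+1$. Since $\eta\ge K_0/C$, we reach $y\le K\eta$ in $O(\log C)$ steps. Lemma 1 extends the bound to later clearings. ∎

### 3.4 Large vacancies

Call a departure *large* if $d_n>\delta/(4k)$. If Lemma 2 runs its course without a large departure, it ends in a tight clearing. Such interruptions are few.

**Lemma 4.** *For a window beginning at a stopping time, the probability that it is $\eta_0$-quiet and contains at least $J$ large departures is at most $K/J$.*

*Proof.* Apply (8) between consecutive large departures, with $\eta_0$ small. Since $y\in[-1,k]$ at clearings, the noises $\xi$ of large departures $2,\dots,J$ must add up to at most $K-cJ$. They are bounded martingale differences, so Chebyshev's inequality gives the claim. ∎

This proof uses only the randomness of the destinations. It remains valid if we condition on the arrivals, or change their rate in a way that depends on the past.

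## 4. The Lobby

### 4.1 The steady state

The natural scales of time and queue length are

$$
\Theta=\frac1{kC\varepsilon^2},\qquad H=\frac1{C\varepsilon}.
$$

In these terms, $q/H=\varepsilon Q$ and $w^2=\sigma^2\Theta$.

Since the lobby was last empty, every car has left full. By (6), $q(t)$ is at most $2k$ plus the increment of $X+\sum_iM_i$ over this period. That process is a drift $-k\varepsilon$ plus a martingale, whose variance over a time $u\ge1$ is at most $Ku/C$. Apply Doob's inequality on the intervals of length $2^jz/(k\varepsilon)$ that end at $t$. For all $t$ and all $z\ge1$, this gives

$$
\Pr\big(q(t)>z+2k\big)\le\sum_{j\ge0}\frac{K\,2^jz}{C\varepsilon\,(2^jz)^2}\le\frac{KH}{z}. \tag{14}
$$

Optional stopping for the same martingale shows that, from any state, the mean time to the next clearing is at most $(q+K)/(k\varepsilon)$.

Let $Y(s)$, $s\le0$, be Brownian motion with drift $-1$ and $Y(0)=0$. Put

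$$
I(s)=\inf_{r\le s}Y(r),\qquad Z(s)=Y(s)-I(s).
$$

The next lemma is the usual heavy-traffic limit [12], adapted to load-dependent cycles.

**Lemma 5.** *If $H\to\infty$ and $t/\Theta\to\infty$, then*

$$
\frac1H\Big(X(t+\Theta s)-X(t),\ q(t+\Theta s),\ U(t+\Theta s)-U(t)\Big)
\Rightarrow\big(Y(s),\ Z(s),\ I(0)-I(s)\big),
$$

*locally uniformly in $s\le0$.*

*Proof.* The first coordinate converges by the functional central limit theorem for a Poisson process. Consider an interval $[t-S\Theta,t]$ with $S$ fixed. There each $M_i$ varies by $O_P(w)=o_P(H)$.

Let $\Xi_j$ be the total noise of the first $j$ irregular departures in the interval, and let $J$ be their number. By Azuma's inequality, $|\Xi_j|\le j^{2/3}+O_P(1)$ uniformly in $j$. Equations (6) and (14) give $\kappa\delta J+\Xi_J\le O_P(H)$. Hence $J=O_P(H)$ and $\max_{j\le J}|\Xi_j|=o_P(H)$.

Thus $\Delta q=\Delta X+\Delta U+o_P(H)$ uniformly. Moreover $q\ge0$, and $U$ increases only when $q=0$. These conditions define the Skorokhod reflection map, which is Lipschitz in the uniform norm. By (14), the initial value of $q/H$ is tight uniformly in $S$. The negative drift makes its influence vanish as $S\to\infty$. ∎

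### 4.2 The clearing time

Let $-A$ be the last zero of $Z(s)$. The reversed path $-Y(-s)$ is Brownian motion with drift $-1$. Its maximum is $Z(0)$, and is attained at time $A$.

The first passage time of this path to a level $z$ has Laplace transform $e^{-z(1+\sqrt{1+2s})}$. Its further rise is independent and exponential with mean $1/2$. Therefore $(Z(0),A)$ has the law (3). This is a standard property of Brownian storage; see [13].

## 5. Synchronization

By passing to subsequences, it suffices to treat two overlapping ranges: $\varepsilon C\log C\to0$, and $\varepsilon\ge1/(C\log^2C)$. Cases (b) and (c) lie in the first range.

### 5.1 The breakup

Assume that $\varepsilon C\log C\to0$ and that $w$ is bounded. We prove that the phase differences have real representatives with

$$
\big(\varepsilon Q,\ ((\theta_i-\theta_1)/w)_i\big)\Rightarrow\big(Z,\ (\sqrt A\,(G_i-G_1))_i\big). \tag{15}
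$$

This gives (b), and also (a) in this range.

Here $\Theta\le KC^2$ and $w\gg(\log C)/\sqrt C$. Poisson tail bounds show that, with probability tending to one, the variation of $X$ over intervals of length 2 is

$$
O\big(\varepsilon+\sqrt{(\log C)/C}\,\big)=o(w) \tag{16}
$$

throughout any period of length $O(\Theta)$.

By Skorokhod representation, we may assume that the rescaled arrivals converge almost surely to $Y$. We now **condition on the arrivals**. Along a subsequence, for almost every realization, (16) holds and the convergence in Lemma 5 holds in conditional probability. Below, $s$ stands for the time $t+\Theta s$.

We use two consequences of Lemma 5, each valid with probability tending to one.

- On an interval where $I$ decreases, the total vacancy is at least of order $H\gg\log C$, by (7).
- On a compact interval where $Z>0$, all cars leave full.

While cars leave full, the phase differences change modulo 1 only through the $M_i$. Assign independent destination lists to future trips in advance. Donsker's theorem then shows that the increments of the $M_i/w$ become independent standard Brownian increments, independent of the earlier history.

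Fix a small $h<A$. By (16) and Doob's inequality, the window $W=[-A-h,-A+h]$ is $h^{1/4}w$-quiet with probability at least $1-K\sqrt h$.

*Finding a tight clearing.* Almost surely, $Z$ is positive on a dense set, and $I$ decreases immediately after the end of every excursion of $Z$. For any $J$, we can therefore choose

$$
-A-h<s_1<r_1<\dots<s_J<r_J<-A,
$$

where $Z(s_j)>0$ and $r_j$ is the first zero after $s_j$.

Let $m_j$ be the first clearing after $s_j$. It occurs at $r_j+o_P(1)$, and a further vacancy $2k/\kappa$ accumulates within rescaled time $o_P(1)$. With probability tending to one, these events and the preceding $k$ departures lie in a deterministic window of vanishing rescaled length. By Doob's inequality, we may take this short window to be $\eta$-quiet with $\eta=o(w)$.

Choose $\nu$ with $\eta\ll\nu\ll w$, and suppose that $m_j$ is not large. Between $s_j$ and $m_j$, each phase difference acquires $w$ times an asymptotically Gaussian increment, of variance $2(r_j-s_j)$. This increment is independent of the history at $s_j$. Just before $m_j$, the departing elevator has phase 1. With probability tending to one, every other $k\theta_i$ is therefore at distance at least $\nu$ from the integers.

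The preceding $k-1$ cars left full. By (11), the $l$th most recent of them has $k\theta\le l+2k\eta$, and hence $k\theta\le l-\nu$. The car making $m_j$ has $k\theta\le1/2$. So $m_j$ leaves margin $\nu\gg\eta$, and Lemma 2 applies.

Each of the $J$ disjoint short windows thus contains a large departure or a tight clearing. By Lemma 4, a tight clearing occurs in one of them with probability at least $1-K\sqrt h-K/J-o(1)$.

*The last clearing.* The minimum of $Y$ is attained only at $-A$, so $I$ decreases on every interval ending there. A vacancy much larger than $\log C$ therefore follows the tight clearing. The last clearing before $t$ lies in $W$, and Lemma 3 shows that it leaves all $|\theta_i|\le Kh^{1/4}w$. At the end of $W$, the phase differences modulo 1 obey a bound of the same order.

From $-A+h$ to $0$, the elevators acquire independent increments that are asymptotically $w\sqrt{A-h}\,G_i$. Let $J\to\infty$ and $h\to0$, and average over the arrivals. This proves (15).

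*Independent elevators.* Suppose instead that $w\to\infty$, so that $\Theta\gg C^2$. Choose an integer $u$ with $C^2\ll u\ll\min(\Theta,C^3)$. By Lemma 5, with probability tending to one, the lobby is never empty during $[t-u,t]$. Each elevator makes $u+O_P(\sqrt C)$ full trips in this period.

Up to an error $O_P(\sigma C^{1/4})=o_P(1)$, each phase thus changes modulo 1 by minus the sum of $u$ independent copies of $\xi$. These sums are independent of each other and of the past. For each fixed integer $j\ne0$,

$$
\big|\mathbb Ee^{2\pi ij\xi}\big|^u=\big(1-2\pi^2j^2\sigma^2(1+o(1))\big)^u\to0.
$$

The sums therefore become uniform modulo 1, which proves (c).

### 5.2 The synchronized state

It remains to prove (a) when $1/(C\log^2C)\le\varepsilon\to0$. Crowded periods may now be too short for phase diffusion to supply a margin. We show instead that a platoon forms much faster than it dissolves. Put

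$$
\Lambda=C\varepsilon^2+C^{1/5},\qquad \Gamma=\min(C,\varepsilon C^{3/2}),
$$

and note that $\Lambda=o(\Gamma)$.

*Formation.* We claim that, from any clearing, a tight clearing occurs within time $KC^{11/10}$ with probability at least $e^{-K\Lambda}$.

To prove this, we temporarily modify the arrival rate. Let $\eta=2k\varepsilon+C^{-2/5}$ and $\mu=K_2\eta$, where first $K_1$ and then $K_2$ will be chosen large. Let $\varphi$ be piecewise linear through the points

$$
(0,0),\quad(2\delta,1),\quad(1-2\delta,1),\quad(1-\delta,-1),
$$

and constant afterwards. An *attempt* starts at a clearing and has three stages:

1. Wait for a clearing, at least $k$ departures later, whose $k-1$ predecessors all have $d\le K_1\eta$.
2. In each of the next $k+1$ rounds, add $C\mu\varphi'(s)$ to the arrival rate, where $s$ is the time since the round began.
3. Wait until the further vacancy exceeds $2k/\kappa$.

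A large departure aborts the attempt and starts another. We allow a fixed number $J$ of attempts.

Put $u=C^{11/10}$. Under the modified law, Doob's inequality and Poisson tail bounds give the following over a time $3Ju$, with probability tending to one. Each $M_i$ varies by at most $\eta$. The martingale part of $X$ varies by at most $C^{-2/5}$ over intervals of length 2, and by $o(\varepsilon u)$ overall.

Stages 1 and 3 are then $\eta$-quiet, and the whole period is $\eta_0$-quiet. If either stage lasted a time $u$, equations (6) and (7) would give it a vacancy of at least $c\varepsilon u\to\infty$. So stage 3 lasts less than $u$.

The same holds for stage 1, because it too uses only a bounded vacancy. Indeed, apply (8) between successive departures with $d>K_1\eta$. For large $K_1$, each lowers $y$ by at least $\kappa d/2$, so their total vacancy is bounded. Any other clearing that fails to end the stage is among the first $k$ departures, or comes within $k-1$ steps after one of these larger vacancies.

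In stage 2, we show by induction that each round is orderly and ends in a clearing with $d\ge\mu/2$, unless the attempt is aborted. By (11) and (13), each round starts with margin $-K\eta$, where $K$ does not depend on $K_2$. The arrivals by time $s$ are within $\eta$ of $ks+\mu\varphi(s)$. For $1\le j<k$, the $(k-j)$th return has $s\ge2\delta$ by (12). There are two possibilities:

- If $s\le1-2\delta$, the arrivals are at least $k-j+\mu-K\eta\ge k-j$.
- If $s>1-2\delta$, they are at least $k-\tfrac12-\mu-\eta\ge k-j$.

So the first $k-1$ cars are full. The last return has $1-\delta\le s\le1+\eta$, because the elevator that made the previous clearing began the round with phase at most $\delta$. The round began with an empty lobby, so this car finds at most $1-\mu+(k+1)\eta\le1-\mu/2$ carloads. This completes the induction.

In $k+1$ rounds, some elevator makes two clearings. Comparing its $z_i$ with $g$ at the second of these gives $g(k+1)\ge\kappa\mu/2-3\eta$. By (13), stage 2 ends with margin $8k\eta$ if $K_2$ is large. By Lemma 2, stage 3 then ends in a tight clearing, unless it is aborted.

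By Lemma 4, we can fix $J$ so that some attempt succeeds with modified probability at least $1/2$. We changed a rate of order $C$ by a fraction $O(\mu)$ for a bounded time. The relative entropy of the modified law with respect to the original is therefore $\mathcal D\le KC\mu^2\le K\Lambda$. The entropy inequality

$$
\widetilde{\Pr}(E)\,\log\frac1{\Pr(E)}\le\mathcal D+\log2
$$

proves the claim.

Return to the original law. After a failure, wait for the next clearing and try again. By Sec. 4.1, each trial has mean duration at most $C^3$. The mean time from any clearing to a tight one is thus at most $C^3e^{K\Lambda}$. Take $R=e^{K_3\Lambda}$ with $K_3$ large. By (14) and Markov's inequality, a tight clearing occurs in $[t-R,t-R/2]$ with probability tending to one.

*Persistence.* Now let $\eta\le\eta_0$ be a fixed positive number, and put $v=C^2/\Gamma$. Then $v\ge C$ and $\varepsilon v\ge\sqrt C$. Consider the event that every interval of length $v$ in $[t-R,t+v]$ is $\eta$-quiet, and that $X$ falls by at least $k\varepsilon v/2$ across it.

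Cover the period by overlapping blocks. Exponential maximal inequalities bound the three kinds of failure on a block, with $c$ now depending on $\eta$:

- The short-time bound on $X$ fails with probability at most $Ke^{-cC}$.
- The bound on $M_i$ fails with probability at most $Ke^{-cC^2/v}$.
- The fall of $X$ is too small with probability at most $Ke^{-cC\varepsilon^2v}$.

Each is at most $Ke^{-c\Gamma}$. There are $e^{O(\Lambda)}$ blocks, so the event has probability tending to one.

On this event, start from a tight clearing before $t$. By Lemma 3, all departures in the next $v$ time units are regular. By (6) and (7), their total vacancy is at least $c\sqrt C$. Lemma 3 then supplies a later clearing with $y\le K\eta$, which is again tight.

Repeat this until time $t$ is passed. By Lemma 1, the last clearing before $t$ has $y\le K\eta$, and the phase differences have since changed by at most $2\eta$. As $\eta$ is arbitrary, (a) follows. This completes the proof of the theorem. ∎

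### 5.3 The order parameter

In case (b), given $A$, a phase difference is Gaussian with variance $2w_0^2A$. By (3),

$$
\mathbb E\cos2\pi(\theta_1-\theta_2)\to\mathbb Ee^{-4\pi^2w_0^2A}=\frac2{1+\sqrt{1+8\pi^2w_0^2}}.
$$

Cases (a) and (c) give the endpoint values 1 and 0. Thus (1) holds throughout the limit (2), with

$$
\varepsilon_*=2\pi\sigma\sqrt{\frac2{kC}}\sim\frac{\pi\sqrt{2/k}}{(f+\tau_s)\sinh(1/(2f))}\;C^{-3/2}.
$$

The joint law also relates synchrony to the crowd in the lobby. Conditioned on $Z=z$, the order parameter in the limit law is

$$
\exp\Big[-z\Big(\sqrt{1+8\pi^2w_0^2}-1\Big)\Big].
$$

In the crossover, a longer queue therefore signals exponentially weaker synchrony.

For a sense of scale, take $F=100$, $C=50$, $\tau_s=2.5$ and $k=2$. Then $\varepsilon_*\approx0.008$, and the leading term of (1) is:

| $\lambda/\lambda_c$ | 0.98 | 0.995 | 0.999 |
|---|---|---|---|
| Order parameter | 0.96 | 0.70 | 0.23 |

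These figures are only indicative, since we have no error bound at finite $C$. They place the breakup beyond the largest rate used in the synchronization plots of [7].

## 6. Concluding Comments

For a fixed number of large elevators near the critical arrival rate, we proved that a single platoon forms exactly when $1-\lambda/\lambda_c\gg C^{-3/2}$. The exponent comes from comparing two times. Full elevators lose their relative phases in about $C^2$ cycles, while the time since the lobby was last cleared is about $1/(C\varepsilon^2)$ cycles. Both are long, so the breakup concerns sustained operation rather than a single morning rush.

Several questions remain. We did not treat a fixed ratio $\lambda/\lambda_c<1$, and so did not test the onset of synchrony at $(k-1)/k$ proposed in [7]. We also kept the boarding time constant, whereas the simulations in [7] randomize it. Independent random boarding times would give $\sigma^2\asymp1/C$, which suggests a wider crossover at $\varepsilon\asymp1/C$. Gathering and diffusion would then act on the same time scale, and it would be interesting to find the law that replaces (1).

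## References

1. G. F. Newell, Control of pairing of vehicles on a public transportation route, two vehicles, one control point, *Transp. Sci.* **8**, 248 (1974).
2. G. F. Newell, Two elevators serving up-traffic, *Queueing Syst.* **23**, 57 (1996).
3. T. Nagatani, *Phys. Rev. E* **68**, 036107 (2003).
4. T. Pöschel and J. A. C. Gallas, Synchronization effects in the dynamical behavior of elevators, *Phys. Rev. E* **50**, 2654 (1994).
5. S. Tanida, Dynamic behavior of elevators under random inflow of passengers, *Phys. Rev. E* **103**, 042305 (2021).
6. M. Tarama and S. Tanida, Effective attractive and repulsive interactions behind lift synchronization, arXiv:2604.00425 (2026).
7. Z. Feng and S. Redner, When will an elevator arrive?, *J. Stat. Mech.* 043403 (2021); arXiv:2012.01471.
8. M. R. Evans and S. N. Majumdar, Diffusion with stochastic resetting, *Phys. Rev. Lett.* **106**, 160601 (2011).
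9. A. Nagar and S. Gupta, Diffusion with stochastic resetting at power-law times, arXiv:1512.02092.
10. M. Biroli, H. Larralde, S. N. Majumdar and G. Schehr, Extreme statistics and spacing distribution in a Brownian gas correlated by resetting, *Phys. Rev. Lett.* **130**, 207101 (2023).
11. M. Sarkar and S. Gupta, Synchronization in the Kuramoto model in presence of stochastic resetting, arXiv:2203.00339.
12. D. L. Iglehart and W. Whitt, Multiple channel queues in heavy traffic. I, *Adv. Appl. Probab.* **2**, 150 (1970).
13. P. Salminen and I. Norros, On busy periods of the unbounded Brownian storage, *Queueing Syst.* **39**, 317 (2001).
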